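# Sharp instability bounds for nondegenerate SDCMPCC under the strong second-order condition and application to projection problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far second-order conditions control a local minimizer of a mathematical program with semidefinite cone complementarity constraints (SDCMPCC) when a linear term of norm at most $t$ is added to the objective. We assume $C^2$ data, a polyhedral cone in the side constraint, constraint nondegeneracy and the strong second-order sufficient condition. The answer then depends only on the kernels of the two biactive blocks of the multiplier. If one kernel is trivial, the solution is locally unique and Lipschitz. If the kernels are not orthogonal, the minimizer can split into points at a distance of order $t$, and a proportion of the perturbations bounded away from zero creates several local minimizers. If the kernels are nontrivial and orthogonal, the critical cone is convex but the minimizer still splits, and both the largest distance and the proportion have exact order $t^2$. The lower bounds hold for every such problem, so no further condition on the Hessians can remove them. We apply the results to the projection onto the semidefinite cone complementarity (SDCC) set.

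## 1 Introduction

Let $\mathbb X$ and $\mathbb Y$ be Euclidean spaces, and write $\mathbb S^n$, $\mathbb S^n_+$ and $\mathbb S^n_-$ for the real symmetric, positive semidefinite and negative semidefinite matrices of order $n$. For $C^2$ mappings $\varphi:\mathbb X\to\mathbb R$, $h:\mathbb X\to\mathbb Y$, $\theta,\zeta:\mathbb X\to\mathbb S^n$ and a polyhedral convex cone $K\subseteq\mathbb Y$, we consider the family of SDCMPCCs
$$
\min_{x\in\mathbb X}\big\{\varphi(x)-\langle v,x\rangle\ \ \text{s.t.}\ \ h(x)\in K,\ \ \mathbb S^n_+\ni\theta(x)\perp\zeta(x)\in\mathbb S^n_-\big\},\tag{1}
$$
where the *tilt* $v\in\mathbb X$ is small. With the SDCC set $\Omega:=\{(X,Y)\mid \mathbb S^n_+\ni X\perp Y\in\mathbb S^n_-\}$ and $\Upsilon:=(h,\theta,\zeta)$, the feasible set is $\mathcal S:=\Upsilon^{-1}(K\times\Omega)$.

For $v=0$, Ding et al. [6] and Wu et al. [19] developed the stationarity theory of (1). Liu and Pan [11] then computed the second-order tangent set to $\Omega$. Under constraint qualifications, they obtained from it a second-order necessary condition and a matching sufficient condition for quadratic growth. Second-order conditions for other nonconvex constraint sets are given in [1, 2, 8]. The natural improvement of such results is quadratic growth that is uniform in $v$. By [7], this is the same as tilt stability [13], meaning that the perturbed minimizer is locally unique and Lipschitz in $v$.

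For nonlinear programs [14] and nonlinear semidefinite programs [18], nondegeneracy and the strong second-order sufficient condition provide this improvement; see [5, 12] for recent work on matrix problems. They also provide it for vector complementarity constraints whenever the critical cone is convex. Indeed, every biactive pair then has a nonzero multiplier, and the problem reduces locally to a nonlinear program. The stability theory of that case is developed in [10, 17].

In this work we measure exactly how much of this improvement survives for SDCMPCC. Assume nondegeneracy and the strong form of the condition of [11] at a point $\bar x$ (Assumption 2.1), and let $\overline A,\overline B\succeq0$ be the biactive blocks of the multiplier. For tilts $\|v\|\le t$ and points near $\bar x$, we prove the following exact orders.

| Type | $\operatorname{Ker}\overline A$ and $\operatorname{Ker}\overline B$ | Critical cone | Largest diameter of the solution set | Proportion of tilts with several stationary points |
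|---|---|---|---|---|
| I | one is trivial | convex | $0$ | $0$ |
| II | nontrivial, orthogonal | convex | $t^2$ | $t^2$ |
| III | not orthogonal | nonconvex | $t$ | $1$ |

The upper bounds count all M-stationary points, whereas the lower bounds are realized by minimizers. In types II and III there is also a path of tilts along which every choice of M-stationary points must jump by the stated diameter, up to a constant factor.

Type I is essentially the theorem of Sun [18] after a change of variables, and we recover it as a by-product. The main contribution is type II, which has no counterpart for vector complementarity. There the first-order behavior of the solutions is given by a strongly convex quadratic problem, exactly as in the stable case, and instability appears at second order. We know of no earlier estimates of these orders for SDCMPCC. Unlike [11], we require $K$ to be polyhedral.

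## 2 Notation and preliminaries

All norms are Euclidean or Frobenius norms. We write $\operatorname{Sp}$ for the linear span, $\mathcal K^*$ for the nonnegative dual of a cone $\mathcal K$, $\Pi_S$ for the metric projection onto $S$, and $A^\dagger$ for the pseudoinverse. The tangent cone, outer second-order tangent set, regular normal cone and limiting normal cone [16] are denoted by $\mathcal T$, $\mathcal T^2$, $\widehat{\mathcal N}$ and $\mathcal N$, and $\sigma(\cdot\mid S)$ is the support function. Projectors are orthogonal, and $E^\perp:=I-E$.

The positive constants $c,C$ may change from line to line. Like the constants in $O(\cdot)$ and $\asymp$, they depend only on the problem and the reference point. We use the following consequence of the Weyl and Davis–Kahan theorems [3, Sections III.2 and VII.3].

> **(P)** If a symmetric matrix has no eigenvalue within $c$ of a given threshold, then a small symmetric perturbation of size $O(\varepsilon)$ changes its spectral projectors on the two sides of the threshold by $O(\varepsilon)$.

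Fix $\bar x\in\mathcal S$. The Lagrangian is $L(x,\xi,\Gamma):=\varphi(x)+\langle(\xi,\Gamma),\Upsilon(x)\rangle$, and the critical cone is
$$
\mathcal C(\bar x):=\{d\mid\varphi'(\bar x)d\le0,\ \Upsilon'(\bar x)d\in\mathcal T_{K\times\Omega}(\Upsilon(\bar x))\}.
$$
The next assumption is in force throughout Sections 2–5.

**Assumption 2.1.**

(a) *Nondegeneracy:* $\operatorname{Sp}\big(\mathcal N_{K\times\Omega}(\Upsilon(\bar x))\big)\cap\operatorname{Ker}\Upsilon'(\bar x)^*=\{0\}$.

(b) *Stationarity:* $\nabla_xL(\bar x,\xi,\Gamma)=0$ for some $(\xi,\Gamma)\in\widehat{\mathcal N}_{K\times\Omega}(\Upsilon(\bar x))$.

(c) *Strong second-order sufficient condition:* the function
$$
q(d):=\langle d,\nabla^2_{xx}L(\bar x,\xi,\Gamma)d\rangle-\sigma\big((\xi,\Gamma)\mid\mathcal T^2_{K\times\Omega}(\Upsilon(\bar x);\Upsilon'(\bar x)d)\big)
$$
agrees on $\mathcal C(\bar x)$ with a quadratic form that is positive definite on $\operatorname{Sp}\mathcal C(\bar x)$.

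Under (a), every local minimizer satisfies (b) with a unique multiplier and has $q\ge0$ on $\mathcal C(\bar x)$ [11, Corollary 5.2].

Let $P=[P_\alpha\ P_\beta\ P_\gamma]$ be an orthogonal matrix of eigenvectors of $\theta(\bar x)+\zeta(\bar x)$, grouped by positive, zero and negative eigenvalues. With $k:=|\beta|$ and $\Gamma=(\Gamma^1,\Gamma^2)$, the *biactive blocks* are
$$
\overline A:=-P_\beta^{\mathsf T}\Gamma^1P_\beta,\qquad \overline B:=P_\beta^{\mathsf T}\Gamma^2P_\beta .
$$
Let $\overline E_1$ and $\overline E_2$ be the projectors onto $\operatorname{Ker}\overline A$ and $\operatorname{Ker}\overline B$.

**Definition 2.1.** The point $\bar x$ is of *type I* if $\overline E_1=0$ or $\overline E_2=0$, which includes $k=0$. It is of *type II* if both are nonzero and $\overline E_1\overline E_2=0$, and of *type III* if $\overline E_1\overline E_2\ne0$. We put $\nu:=2$ in type II and $\nu:=1$ in type III.

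**Definition 2.2.** Fix a sufficiently small closed ball $\mathbb B$ centered at $\bar x$. Let $\mathcal X^*(v)$ be the set of minimizers of (1) over $\mathcal S\cap\mathbb B$, and let
$$
\mathcal X(v):=\{x\in\mathcal S\cap\mathbb B\mid v-\nabla\varphi(x)\in\mathcal N_{\mathcal S}(x)\}
$$
be the set of M-stationary points in $\mathbb B$. Put
$$
\omega^*(t):=\sup_{\|v\|\le t}\operatorname{diam}\mathcal X^*(v),\qquad \omega(t):=\sup_{\|v\|\le t}\operatorname{diam}\mathcal X(v).
$$
Finally, $\pi(t)$ is the proportion, by volume, of the ball $\|v\|\le t$ on which $\mathcal X(v)$ has more than one point.

The next lemma adapts the cone reduction of Bonnans and Shapiro [4, Section 3.4.4] and is proved in the Appendix. Write $\Omega_k^+:=\{(X,Y)\in\mathbb S^k_+\times\mathbb S^k_+\mid XY=0\}$.

**Lemma 2.1.** *There are a polyhedral convex cone $\mathcal P\subseteq\mathbb R^l$ and a local $C^2$ diffeomorphism $\Psi$ from $\mathbb X$ to $\mathbb E:=\mathbb R^l\times\mathbb S^k\times\mathbb S^k$, with $\Psi(\bar x)=0$, that maps $\mathcal S$ locally onto $\mathcal D:=\mathcal P\times\Omega_k^+$. Put*
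$$
f_v:=(\varphi-\langle v,\cdot\rangle)\circ\Psi^{-1},\qquad\bar\mu:=\nabla f_0(0),\qquad\mathcal H:=\nabla^2f_0(0).
$$
*Then $\bar\mu=(\bar a,\overline A,\overline B)$ with $\bar a\in\mathcal P^*$ and $\overline A,\overline B\succeq0$. The map $\Psi'(\bar x)$ takes $\mathcal C(\bar x)$ onto $\mathcal C:=\mathcal P_0\times\mathcal C_0$, where*
$$
\mathcal P_0:=\mathcal P\cap\bar a^\perp,\qquad\mathcal C_0:=\{(X,Y)\in\Omega^+_k\mid\overline AX=\overline BY=0\},
$$
*and $q(d)=\langle\Psi'(\bar x)d,\mathcal H\Psi'(\bar x)d\rangle$ for $d\in\mathcal C(\bar x)$.*

The cone $\mathcal C$ is convex exactly when $\overline E_1\overline E_2=0$. A polynomial that vanishes on a convex cone vanishes on its span, so Assumption 2.1(c) gives
$$
\langle d,\mathcal Hd\rangle>0\quad\text{for }0\ne d\in\operatorname{Sp}(\mathcal P_0)\times\mathcal C_0.\tag{2}
$$
For the same reason, in types I and II the operator $\mathcal H$ is positive definite on $\mathcal L:=\operatorname{Sp}\mathcal C$.

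The origin is a strict local minimizer of $f_0$ on $\mathcal D$. Otherwise there are nonzero $z_j\to0$ in $\mathcal D$ with $f_0(z_j)\le f_0(0)$. Since $\langle\bar\mu,z_j\rangle\ge0$, a cluster point $d$ of $z_j/\|z_j\|$ then satisfies $d\in\mathcal C$ and $\langle d,\mathcal Hd\rangle\le0$, contrary to (2). Consequently $\emptyset\neq\mathcal X^*(v)\subseteq\mathcal X(v)$ for small $v$.

We work with $\mathcal U:=\Psi(\mathbb B)$ and
$$
\mathcal Z(v):=\Psi(\mathcal X(v))=\{z\in\mathcal D\cap\mathcal U\mid-\nabla f_v(z)\in\mathcal N_{\mathcal D}(z)\}.
$$
The equation $\nabla f_v(z)=\mu$ is equivalent to
$$
v=V(z,\mu):=\nabla\varphi(x)-\Psi'(x)^*\mu,\qquad x=\Psi^{-1}(z).
$$
The map $V$ is $C^1$ and $V(0,\bar\mu)=0$. Moreover, as $z,z',v,v'\to0$,
$$
\|\nabla f_v(z)-\nabla f_{v'}(z')-\mathcal H(z-z')\|\le o(1)\|z-z'\|+C\|v-v'\|.\tag{3}
$$

## 3 Regular normals to the SDCC set

We always write $z=(s,X,Y)$ and $\mu=(a,A,B)$, with matching superscripts. For $z\in\mathcal D$, call the pair $(z,\mu)$ *regular* if $-\mu\in\widehat{\mathcal N}_{\mathcal D}(z)$. Call it *complementary* if
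$$
a\in\mathcal P^*,\qquad\langle a,s\rangle=\langle A,X\rangle=\langle B,Y\rangle=0.
$$
The matrix conditions in the first lemma are a coordinate-free form of those in [6].

**Lemma 3.1.** *A regular pair is complementary and satisfies $AX=YB$. Moreover, $A$ is positive semidefinite on $\operatorname{Ker}Y$, and $B$ is positive semidefinite on $\operatorname{Ker}X$. A complementary pair with $a$ close to $\bar a$ has $s\in\mathcal P_0$.*

**Proof.** The functional $\langle\mu,\cdot\rangle$ is nonnegative on the initial velocity of any curve in $\mathcal D$ starting at $z$. Moving $s$ in $\mathcal P$ and scaling $X$ and $Y$ separately gives complementarity. For any $H\in\mathbb R^{k\times k}$, the curve $(e^{tH}Xe^{tH^{\mathsf T}},e^{-tH^{\mathsf T}}Ye^{-tH})$ stays in $\Omega_k^+$, so $\langle AX-YB,H\rangle=0$. The curves $(X+tuu^{\mathsf T},Y)$ with $Yu=0$ give the assertion on $A$, and the one on $B$ is symmetric.

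For the last claim, write $s$ as a nonnegative combination of finitely many fixed generators of $\mathcal P$. A generator on which $\bar a$ is positive also has a positive product with $a$, so its coefficient is zero. ∎

In particular, a regular pair satisfies
$$
XAX=YBY=0.\tag{4}
$$

For the rest of this section assume $\overline E_1\overline E_2=0$, and let $\varepsilon>0$ be small. An *$\varepsilon$-pair* is a regular pair with $\|z\|+\|\mu-\bar\mu\|\le\varepsilon$. Equation (4) places the ranges of $X$ and $Y$ within $O(\sqrt\varepsilon)$ of the two kernels. We need the sharper bound $O(\varepsilon)$, uniformly in the eigenvalues of $X$ and $Y$.

**Lemma 3.2.** *Let $(z,\mu)$ be an $\varepsilon$-pair and let $Q$ be the projector onto the range of $Y$. There are projectors $E_i=\overline E_i+O(\varepsilon)$, $i=1,2$, such that*
$$
E_1E_2=0,\qquad E_1X=X,\qquad E_2Y=Y,\qquad Q^\perp E_1^\perp AE_1=0.
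$$
*They satisfy $E_1AE_1\succeq0$ and $E_2BE_2\succeq0$.*

**Proof.** **Step 1: $\overline E_2^\perp Q=O(\varepsilon)$.** This is trivial if $Y=0$. If $X=0$, then $BY=0$, so $\overline BQ=O(\varepsilon)$ and the claim follows. Otherwise write $X=UX_0U^{\mathsf T}$ and $Y=WY_0W^{\mathsf T}$, where $X_0,Y_0\succ0$ and $[U\ W]$ has orthonormal columns. Put $M:=W^{\mathsf T}AU$ and $N:=W^{\mathsf T}BU$. The identity $AX=YB$ gives
$$
AU=WM,\qquad W^{\mathsf T}B=NU^{\mathsf T},\qquad MX_0=Y_0N.
$$
Hence
$$
\overline E_1^\perp U=\overline A^\dagger WM+O(\varepsilon),\qquad W^{\mathsf T}\overline E_2^\perp=NU^{\mathsf T}\overline B^\dagger+O(\varepsilon).\tag{5}
$$
By (4), both $\overline E_1^\perp U$ and $\overline E_2^\perp W$ are $O(\sqrt\varepsilon)$, and therefore so are $\overline E_2U$ and $\overline E_1W$. Thus the eigenvalues of $G_1:=W^{\mathsf T}\overline A^\dagger W$ and $G_2:=U^{\mathsf T}\overline B^\dagger U$ lie in $[c,C]$.

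Multiply the identity $I=\overline E_1^\perp+\overline E_2^\perp-\overline E_2^\perp\overline E_1^\perp$ by $W^{\mathsf T}$ on the left and $U$ on the right. With (5), this yields $G_1M+NG_2=O(\varepsilon)$. So $\widehat M:=G_1^{1/2}MG_2^{-1/2}$ and $\widehat N:=G_1^{-1/2}NG_2^{1/2}$ satisfy
$$
\widehat M+\widehat N=O(\varepsilon),\qquad\langle\widehat M,\widehat N\rangle=\langle M,N\rangle=\operatorname{tr}(M^{\mathsf T}Y_0^{-1}MX_0)\ge0.
$$
It follows that $N=O(\varepsilon)$, and (5) proves the claim.

**Step 2: construction of $E_1$.** Put $D:=Q^\perp AQ^\perp+Q$. Both summands are positive semidefinite by Lemma 3.1. Step 1 gives $Q\overline E_1=O(\varepsilon)$, and $A\overline E_1=O(\varepsilon)$, so $D=\overline E_1^\perp D\overline E_1^\perp+O(\varepsilon)$. For a unit vector $u\perp\operatorname{Ker}\overline A$,
$$
c\le u^{\mathsf T}\overline Au\le2u^{\mathsf T}Q^\perp\overline AQ^\perp u+2\|\overline A\|\,\|Qu\|^2\le C(u^{\mathsf T}Du+\varepsilon).
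$$
Thus $\overline E_1^\perp D\overline E_1^\perp\succeq2c'\,\overline E_1^\perp$ for a constant $c'\in(0,1)$.

Let $E_1$ be the spectral projector of $D$ for the eigenvalues below $c'$. By (P), $E_1=\overline E_1+O(\varepsilon)$. From $DX=Q^\perp YB=0$ and $DQ=Q$ we get $E_1X=X$ and $E_1Q=0$. Also $Q^\perp E_1^\perp AE_1=E_1^\perp DE_1=0$.

**Step 3: construction of $E_2$.** Put $E_0:=I-E_1-Q$. Since $E_1\overline E_2=O(\varepsilon)$ and $Q\overline E_2=Q+O(\varepsilon)$, we have $Q+E_0\overline E_2E_0=\overline E_2+O(\varepsilon)$. Let $E_2$ be the spectral projector of $Q+E_0\overline E_2E_0$ for the eigenvalues above $1/2$. Then $E_2Q=Q$, $E_2E_1=0$, and $E_2=\overline E_2+O(\varepsilon)$ by (P). The last assertion follows from $YE_1=XE_2=0$ and Lemma 3.1. ∎

We can now compare regular pairs with normal pairs of the convex cone $\mathcal C$. Note that
$$
\Pi_{\mathcal L}\mu=(\Pi_{\operatorname{Sp}\mathcal P_0}a,\ \overline E_1A\overline E_1,\ \overline E_2B\overline E_2),\qquad\Pi_{\mathcal L}\bar\mu=0.
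$$

**Proposition 3.1.** *For every $\varepsilon$-pair there are $\tilde z\in\mathcal C$ and $\tilde\mu\in\mathcal C^*\cap\mathcal L$ with*
$$
\langle\tilde\mu,\tilde z\rangle=0,\qquad\|\tilde z-z\|+\|\tilde\mu-\Pi_{\mathcal L}\mu\|\le C\varepsilon^2,
$$
*such that $\tilde X$ and $\tilde Y$ have the same eigenvalues as $X$ and $Y$.*

**Proof.** Put $E_3:=I-E_1-E_2$, define $\overline E_3$ likewise, and let $T:=\sum_{i=1}^3E_i\overline E_i$. Then $T=I+O(\varepsilon)$ and $T\overline E_i=E_iT$. Hence the orthogonal matrix $R:=T(T^{\mathsf T}T)^{-1/2}$ satisfies $R=I+O(\varepsilon)$ and $R\overline E_i=E_iR$. Set
$$
\tilde z:=(s,R^{\mathsf T}XR,R^{\mathsf T}YR),\qquad\tilde\mu:=\Pi_{\mathcal L}(a,R^{\mathsf T}AR,R^{\mathsf T}BR).
$$
The memberships and the orthogonality follow from Lemmas 3.1 and 3.2. For the estimate, expand in $R-I$ and use that $X$, $Y$, $A\overline E_1$ and $B\overline E_2$ are all $O(\varepsilon)$. ∎

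The second estimate bounds the failure of monotonicity in terms of the positive eigenvalues of just one of the two matrices.

**Proposition 3.2.** *Let $(z,\mu)$ and $(z',\mu')$ be $\varepsilon$-pairs, let $\Delta:=z-z'$, and let $g>0$. If neither $Y$ nor $Y'$ has an eigenvalue in $(0,g)$, then*
$$
\langle\mu-\mu',\Delta\rangle\le C\Big(\varepsilon+\frac{\varepsilon^2}{g}\Big)\|\Delta\|^2-\frac c\varepsilon\operatorname{dist}^2(\Delta,\mathcal L).
$$
*The same holds if neither $X$ nor $X'$ has an eigenvalue in $(0,g)$.*

**Proof.** By symmetry it suffices to treat $Y$. Take $E_1,E_2$ from Lemma 3.2 for $(z,\mu)$, and put
$$
M:=E_1^\perp AE_1,\quad N:=E_2BE_2^\perp,\quad r_1:=\|E_1^\perp X'^{1/2}\|,\quad r_2:=\|E_2^\perp Y'^{1/2}\|.
$$
Both $M$ and $N$ are $O(\varepsilon)$. Lemmas 3.1 and 3.2 give
$$
MX=AX=YB=YN,\qquad M=YY^\dagger M.\tag{6}
$$
We have $E_1AE_1\succeq0$ and $E_1^\perp AE_1^\perp\succeq cE_1^\perp$, and likewise for $B$ and $E_2$. Therefore
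$$
\langle\mu,z'\rangle\ge c(r_1^2+r_2^2)+2\langle M,X'\rangle+2\langle N,Y'\rangle.\tag{7}
$$

Let $Q'$ be the projector onto the range of $Y'$, and put $J:=Q'E_2^\perp$ and $M_0:=(I-Q')M$. Since $Q'X'=0$, we have $\langle M,X'\rangle=\langle M_0,X'\rangle$. Split $M_0=E_1M_0+E_1^\perp M_0$, and use $E_1M_0=-E_1Q'M$, $JE_1=Q'E_1$ and $\langle N,Y'\rangle=\langle Y'N,J\rangle$. This gives
$$
\langle M,X'\rangle+\langle N,Y'\rangle=\langle Y'N-MX'E_1,J\rangle+\langle E_1^\perp X'^{1/2},M_0X'^{1/2}\rangle.\tag{8}
$$
For the first term, $gQ'\preceq Y'$ gives $\|J\|\le r_2/\sqrt g$, and (6) gives
$$
Y'N-MX'E_1=(Y'-Y)N-M(X'-X)E_1=O(\varepsilon\|\Delta\|).
$$
For the second term, (6) and $(I-Q')Y'=0$ give
$$
\begin{aligned}
M_0&=(I-Q')(Y-Y')Y^\dagger M=O(\varepsilon\|\Delta\|/g),\\
M_0X'&=(I-Q')\big[(Y-Y')N+M(X'-X)\big]=O(\varepsilon\|\Delta\|).
\end{aligned}
$$
Hence $\|M_0X'^{1/2}\|^2=\langle M_0X',M_0\rangle\le C\varepsilon^2\|\Delta\|^2/g$. The modulus of (8) is thus at most $C\varepsilon g^{-1/2}\|\Delta\|(r_1+r_2)$. By (7) and Young's inequality,
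$$
\langle\mu,z'\rangle\ge c(r_1^2+r_2^2)-C\varepsilon^2g^{-1}\|\Delta\|^2.
$$

Next, $\|E_1^\perp(X-X')\|^2=\|E_1^\perp X'\|^2\le\varepsilon r_1^2$, and similarly for $Y$. Since $E_i=\overline E_i+O(\varepsilon)$ and $s,s'\in\mathcal P_0$,
$$
\operatorname{dist}^2(\Delta,\mathcal L)\le C\varepsilon(r_1^2+r_2^2)+C\varepsilon^2\|\Delta\|^2.
$$
The last two inequalities bound $-\langle\mu,z'\rangle$ by an expression of the required form. Exchange the two pairs and add, using $\langle\mu,z\rangle=\langle\mu',z'\rangle=0$. ∎

## 4 Splitting of stationary points

In this section $\bar x$ may be of any type. If $z\in\mathcal Z(v)$, then $(z,\nabla f_v(z))$ is a limit of regular pairs, and hence is complementary.

**Lemma 4.1.** *Let $z^0=(s^0,0,0)$, $z$, $v^0$ and $v$ be small. Put $\mu^0:=\nabla f_{v^0}(z^0)$ and $\mu:=\nabla f_v(z)$. If $(z^0,\mu^0)$ and $(z,\mu)$ are complementary, then*
$$
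\langle A^0,X\rangle+\langle B^0,Y\rangle+c\|z-z^0\|^2\le C\|v-v^0\|\,\|z-z^0\|.\tag{9}
$$

**Proof.** By Lemma 3.1, $d:=z-z^0$ lies in $\operatorname{Sp}(\mathcal P_0)\times\Omega_k^+$. Complementarity gives
$$
\langle A^0,X\rangle+\langle B^0,Y\rangle+\langle\mu-\mu^0,d\rangle=-\langle a,s^0\rangle-\langle a^0,s\rangle\le0.\tag{10}
$$
Since $\mu$ and $\mu^0$ are close to $\bar\mu$, this implies $0\le\langle\overline A,X\rangle+\langle\overline B,Y\rangle\le o(1)\|d\|$. By (2) and compactness of the unit sphere, $\langle d,\mathcal Hd\rangle\ge c\|d\|^2$. Now apply (3) in (10). ∎

We take $\mathbb B$ so small that the lemma applies to all $z\in\mathcal U$. The choice $z^0=0$, $v^0=0$ yields
$$
\|z\|+\|\nabla f_v(z)-\bar\mu\|\le C\|v\|\qquad\text{for }z\in\mathcal Z(v).\tag{11}
$$

For $k\ge1$ and $A,B\in\mathbb S^k$, define the *orthogonality gap*
$$
\rho(A,B):=\min\{u^{\mathsf T}Au+w^{\mathsf T}Bw\mid u,w\text{ orthonormal}\}-\lambda_{\min}(A)-\lambda_{\min}(B),
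$$
with $\rho:=+\infty$ if $k=1$. It is unchanged when multiples of $I$ are added to $A$ or $B$.

We say that $z$, with $\mu=\nabla f_v(z)$, is of the *first kind* if $Y=0$ and $A\succeq0$. It is of the *second kind* if $X=0$ and $B\succeq0$.

**Proposition 4.1.** *There is a constant $C_1$ with the following property. Let $v$ and $z^0=(s^0,0,0)$ be small, and let $(z^0,\mu^0)$ be complementary, where $\mu^0:=\nabla f_v(z^0)$. Put $\tau_1:=-\lambda_{\min}(A^0)$ and $\tau_2:=-\lambda_{\min}(B^0)$. Suppose that, for some $\eta>0$,*
$$
|\tau_1|,|\tau_2|\le\eta,\qquad\rho(A^0,B^0)\ge C_1\eta.
$$

*(i) Every point of $\mathcal Z(v)$ is of the first or the second kind.*

*(ii) If $\tau_1>0$, every point of $\mathcal Z(v)$ of the first kind has $\operatorname{tr}X\ge c\tau_1$. If also $\tau_2<0$, then $\mathcal Z(v)$ has no point of the second kind. The symmetric statements hold as well.*

*(iii) If $\tau_1,\tau_2>0$, then $\mathcal Z(v)$ contains two distinct local minimizers of $f_v$ on $\mathcal D$.*

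**Proof.** By (9) with $v^0=v$, and then by (3), every complementary pair $(z,\mu)$ with $z\in\mathcal U$ and $\mu=\nabla f_v(z)$ satisfies
$$
\|z-z^0\|+\|\mu-\mu^0\|\le C\eta.\tag{12}
$$
Here and below $C$ is independent of $C_1$. The hypothesis gives
$$
u^{\mathsf T}A^0u+w^{\mathsf T}B^0w\ge(C_1-2)\eta\quad\text{for all orthonormal }u,w.\tag{13}
$$

(i) Approximate $(z,\mu)$ by regular pairs $(z',\mu')$, which eventually satisfy $\|\mu'-\mu^0\|\le C\eta$. Suppose that $X'$ and $Y'$ are both nonzero, and choose unit vectors $u,w$ in their ranges. They are orthogonal, and $u^{\mathsf T}A'u=w^{\mathsf T}B'w=0$ by (4). This contradicts (13) when $C_1$ is large. By Lemma 3.1, either $Y'=0$ and $A'\succeq0$, or $X'=0$ and $B'\succeq0$. Pass to the limit along a subsequence.

(ii) For a point of the first kind, $\tau_1\le\|A-A^0\|\le C\|z-z^0\|$, while (9) gives $c\|z-z^0\|^2\le\tau_1\operatorname{tr}X$. Hence $\operatorname{tr}X\ge c\tau_1$. This argument applies to any complementary pair of the first kind.

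Now let $\tau_2<0$, so that $B^0\succ0$. A point of the second kind equals $z^0$ by (9). Regular pairs converging to $(z^0,\mu^0)$ eventually have $B'\succ0$, hence $Y'=0$, hence $A'\succeq0$. This contradicts $\tau_1>0$.

(iii) Let $z^1$ minimize $f_v$ on $(\mathcal P\times\mathbb S^k_+\times\{0\})\cap\mathcal U$. For small $v$ it lies in the interior of $\mathcal U$, because $0$ is the unique minimizer of $f_0$ on $\mathcal D\cap\mathcal U$. By first-order optimality, $(z^1,\mu^1)$ with $\mu^1:=\nabla f_v(z^1)$ is complementary and of the first kind. Thus $X^1\neq0$ and $A^1X^1=0$. Choose a unit eigenvector $u^1$ of $X^1$ with positive eigenvalue.

Let $z\in\mathcal D$ be close to $z^1$. Then $u:=Xu^1/\|Xu^1\|$ is close to $u^1$, so $u^{\mathsf T}A^0u\le C\eta$ by (12). Since $Yu=0$, (13) gives $\langle B^0,Y\rangle\ge(C_1-C)\eta\operatorname{tr}Y$. On the segment from $(s,X,0)$ to $z$, the gradient of $f_v$ is within $C\eta$ of $\mu^0$. For large $C_1$ we conclude that
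$$
f_v(z)\ge f_v(s,X,0)\ge f_v(z^1).
$$
So $z^1$ is a local minimizer on $\mathcal D$. By symmetry there is another one with $X=0$ and $Y\neq0$. ∎

It remains to produce many multipliers near $(\overline A,\overline B)$ with a large gap.

**Lemma 4.2.** *In types II and III there is $c_0\in(0,1)$ with the following property. For every small $t>0$ there are singular matrices $A_t,B_t\succeq0$ within $O(t)$ of $\overline A,\overline B$ such that*
$$
\rho(A,B)\ge c_0^2t^\nu\quad\text{whenever }\|A-A_t\|\le c_0t\text{ and }\|B-B_t\|\le c_0t.
$$

**Proof.** Choose unit vectors $u_0\in\operatorname{Ker}\overline A$ and $w_0\in\operatorname{Ker}\overline B$, not orthogonal in type III. Put $B_t:=\overline B+t(I-w_0w_0^{\mathsf T})$.

**Case 1: type III.** Put $A_t:=\overline A+t(I-u_0u_0^{\mathsf T})$. We may assume $k\ge2$. By compactness, $\rho_0:=\rho(I-u_0u_0^{\mathsf T},I-w_0w_0^{\mathsf T})>0$. Then $\rho(A,B)\ge\rho(A_t,B_t)-4c_0t\ge(\rho_0-4c_0)t$, which suffices for small $c_0$.

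**Case 2: type II.** Let $R_t$ be the rotation in the plane of $u_0,w_0$ that takes $u_0$ to $u_t:=u_0\cos t+w_0\sin t$. Put
$$
A_t:=R_t\big(\overline A+t(I-u_0u_0^{\mathsf T})\big)R_t^{\mathsf T},\qquad E^t:=R_t\overline E_1R_t^{\mathsf T}.
$$
Since $E^t=\overline E_1-u_0u_0^{\mathsf T}+u_tu_t^{\mathsf T}$, we have $E^t\overline E_2=(\sin t)\,u_tw_0^{\mathsf T}$.

Suppose that $\rho(A,B)<c_0^2t^2$, and let $u,w$ attain the minimum. The matrix $A':=A-\lambda_{\min}(A)I$ is positive semidefinite, lies within $Cc_0t$ of $A_t$, and satisfies $u^{\mathsf T}A'u<c_0^2t^2$. Since $\|A'u\|^2\le\|A'\|\,u^{\mathsf T}A'u$, we get $\|A_tu\|\le Cc_0t$, with $C$ independent of $c_0$.

The eigenvalues of $A_t$ are at least $t$ on $u_t^\perp$ and at least $c$ on $\operatorname{Ker}E^t$. Hence
$$
|\langle u,u_t\rangle|\ge1-Cc_0,\qquad\|u-E^tu\|\le Cc_0t.
$$
Likewise $|\langle w,w_0\rangle|\ge1-Cc_0$ and $\|w-\overline E_2w\|\le Cc_0t$. Therefore
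$$
|\langle u,w\rangle|\ge|u^{\mathsf T}E^t\overline E_2w|-Cc_0t\ge(1-Cc_0)^2\sin t-Cc_0t>0
$$
for small $c_0$. This contradicts $u\perp w$. ∎

## 5 Sharp instability bounds for SDCMPCC

We first prove the lower bounds. Let $m:=\dim\mathbb X=\dim\mathbb E$.

**Theorem 5.1.** *Suppose that Assumption 2.1 holds and that $\bar x$ is of type II ($\nu=2$) or type III ($\nu=1$). For all small $t>0$ the following hold.*

*(i) The ball $\|v\|\le t$ contains a path such that every selection of $\mathcal X$ along it has, at some point of the path, two cluster values at distance at least $ct^\nu$. In addition, $\omega^*(t)\ge ct^\nu$.*

*(ii) On a subset of this ball of relative volume at least $ct^{2\nu-2}$, the set $\mathcal X(v)$ contains two local minimizers of (1).*

**Proof.** It suffices to use tilts of norm $O(t)$ and then rescale $t$. Take $A_t,B_t$ from Lemma 4.2, and put $c_1:=\min\{c_0,c_0^2/C_1\}$ and $\eta:=c_1t^\nu$.

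(i) Let $(\tau_1,\tau_2)$ run along the two segments from $(\eta,-\eta)$ through $(\eta,\eta)$ to $(-\eta,\eta)$, and put
$$
v:=V\big(0,(\bar a,A_t-\tau_1I,B_t-\tau_2I)\big)=O(t).
$$
Proposition 4.1 applies along the whole path with $z^0=0$. Any selection of $\mathcal Z$ is of the first kind at the initial point, of the second kind at the final point, and of one of the two kinds everywhere. By connectedness, some $v$ on the path is a limit both of tilts where the first kind is selected and of tilts where the second kind is selected.

The graph of $\mathcal Z$ over the path is compact, and both kinds are defined by closed conditions. So the selection has cluster values of both kinds in $\mathcal Z(v)$. Since $\max\{\tau_1,\tau_2\}=\eta$, Proposition 4.1(ii) shows that they are at least $c\eta$ apart. Applying this to a selection of $\mathcal X^*$, whose graph is closed, gives $\omega^*(t)\ge ct^\nu$.

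(ii) For $(y,A^0,B^0)$ near $(0,\overline A,\overline B)$ in $\mathbb E$, define
$$
s^0:=\Pi_{\mathcal P}(y-\bar a),\qquad a^0:=s^0-y+\bar a,\qquad v:=V\big((s^0,0,0),(a^0,A^0,B^0)\big).
$$
The resulting pair $(z^0,\mu^0)$ is complementary. Applying (9) to two such pairs shows that $z^0$ is a Lipschitz function of $v$. By (3), so are $\mu^0$ and $y=s^0-a^0+\bar a$. Hence $(y,A^0,B^0)\mapsto v$ is bi-Lipschitz, and it changes volumes by bounded factors.

Consider the parameters with $\|y\|\le t$ and
$$
A^0=A_t+H_1+b_1I,\qquad B^0=B_t+H_2+b_2I,
$$
where $\operatorname{tr}H_i=0$, $\|H_i\|\le c_1t$, and the smallest eigenvalues of $A^0$ and $B^0$ lie in $(-\eta,0)$. For fixed $(y,H_1,H_2)$, each $b_i$ ranges over an interval of length $\eta$ and is $O(t)$. This set has volume at least $ct^{m-2}\eta^2$, which is of order $t^{m+2\nu-2}$, and its tilts are $O(t)$. Lemma 4.2 gives $\rho(A^0,B^0)\ge C_1\eta$, so Proposition 4.1(iii) applies to each of them. ∎

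These bounds are optimal, even when all M-stationary points are counted.

**Theorem 5.2.** *Suppose that Assumption 2.1 holds, and let $v$ and $t>0$ be small.*

*(i) In every type, $\|x-\bar x\|\le C\|v\|$ for all $x\in\mathcal X(v)$.*

*(ii) In type I, $\mathcal X=\mathcal X^*$ is single-valued and Lipschitz near $0$.*

*(iii) In type II, there is a single-valued Lipschitz map $\hat x$ with values in $\mathcal S$ such that*
$$
\|x-\hat x(v)\|\le C\|v\|^2\quad\text{for all }x\in\mathcal X(v).
$$
*Moreover, $\hat x(v)=\bar x+d(v)+o(\|v\|)$, where $d(v)$ minimizes $\frac12q(d)-\langle v,d\rangle$ over $\mathcal C(\bar x)$.*

*(iv) In type II, $\pi(t)\le Ct^2$.*

**Proof.** Part (i) follows from (11). Assume from now on that $\overline E_1\overline E_2=0$. By (11), we can take $\varepsilon$ to be a fixed multiple of $t$ with the following property. Whenever $\|v\|\le t$ and $z\in\mathcal Z(v)$, the pair $(z,\nabla f_v(z))$ is a limit of $\varepsilon$-pairs. Their tilts, given by $V$, converge to $v$.

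**Step 1: a conditional Lipschitz estimate.** Since $\mathcal H$ is positive definite on $\mathcal L$,
$$
\langle d,\mathcal Hd\rangle+C\operatorname{dist}^2(d,\mathcal L)\ge c\|d\|^2\qquad\text{for all }d\in\mathbb E.
$$
For two $\varepsilon$-pairs with tilts $v,v'$ and $\Delta:=z-z'$, (3) therefore gives
$$
\langle\mu-\mu',\Delta\rangle\ge c\|\Delta\|^2-C\operatorname{dist}^2(\Delta,\mathcal L)-C\|v-v'\|\,\|\Delta\|.
$$
Compare this with Proposition 3.2 for $g=C_2\varepsilon^2$, where $C_2$ is a large constant. For small $\varepsilon$ we obtain
$$
\|z-z'\|\le C\|v-v'\|\tag{14}
$$
provided that neither $Y$ nor $Y'$ has an eigenvalue in $(0,C_2\varepsilon^2)$. The same holds with $X,X'$ in place of $Y,Y'$.

If $\overline B\succ0$, every $\varepsilon$-pair has $Y=0$. If $\overline A\succ0$, every $\varepsilon$-pair has $X=0$. Passing to limits in (14) proves (ii).

**Step 2: proof of (iii).** On a small fixed ball around $0$ in $\mathcal L$, the functions $f_v$ are uniformly strongly convex. Let $\hat z(v)$ minimize $f_v$ on the part of $\mathcal C$ in this ball. It is Lipschitz in $v$, and $\hat z(0)=0$. For small $v$, the vector $\hat\mu(v):=\Pi_{\mathcal L}\nabla f_v(\hat z(v))$ therefore lies in $\mathcal C^*$ and is orthogonal to $\hat z(v)$.

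Take an $\varepsilon$-pair with tilt $v$, and let $(\tilde z,\tilde\mu)$ be given by Proposition 3.1. Then
$$
\Pi_{\mathcal L}\nabla f_v(\tilde z)=\tilde\mu+O(\varepsilon^2),\qquad\langle\tilde\mu-\hat\mu(v),\tilde z-\hat z(v)\rangle\le0.
$$
Strong convexity gives $c\|\tilde z-\hat z(v)\|^2\le C\varepsilon^2\|\tilde z-\hat z(v)\|$. Hence
$$
\|z-\hat z(v)\|+\|\tilde z-\hat z(v)\|+\|\tilde\mu-\hat\mu(v)\|\le C\varepsilon^2.\tag{15}
$$
Passing to limits with $t=\|v\|$ proves the first claim for $\hat x:=\Psi^{-1}\circ\hat z$, which is feasible because $\mathcal C\subseteq\mathcal D$.

For the second claim, note that
$$
\hat\mu(v)=\Pi_{\mathcal L}\big(\mathcal H\hat z(v)-(\Psi'(\bar x)^{-1})^*v\big)+o(\|v\|).
$$
So $\hat z(v)$ satisfies, up to a residual $o(\|v\|)$, the strongly monotone variational inequality on $\mathcal C$ that characterizes $\Psi'(\bar x)d(v)$. The two points thus differ by $o(\|v\|)$.

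**Step 3: proof of (iv).** We use a normal-map parametrization as in [15]. Put
$$
y(v):=\hat z(v)-\nabla f_v(\hat z(v))+\bar\mu=O(\|v\|).
$$
Then $\Pi_{\mathcal C}y(v)=\hat z(v)$ and $\Pi_{\mathcal L}y(v)=\hat z(v)-\hat\mu(v)$. The tilt is recovered as $v=\Phi(y(v))$ by the Lipschitz map
$$
\Phi(y):=V(\Pi_{\mathcal C}y,\ \bar\mu+\Pi_{\mathcal C}y-y).
$$
For $y\in\mathbb E$, let $Z_1(y)$ and $Z_2(y)$ be the compressions of its two matrix components to $\operatorname{Ker}\overline A$ and $\operatorname{Ker}\overline B$, regarded as operators on these spaces.

Suppose that $\|v\|\le t$ and that $\mathcal Z(v)$ contains two distinct points. Their approximating $\varepsilon$-pairs eventually violate (14). Hence there are $\varepsilon$-pairs, with tilts tending to $v$, whose matrix $Y$ has an eigenvalue in $(0,C_2\varepsilon^2)$. Since $\tilde B\tilde Y=0$, this is also an eigenvalue of $\tilde Y-\tilde B$ on $\operatorname{Ker}\overline B$. By (15) and Weyl's inequality, $Z_2(y(v))$ has an eigenvalue in $[-Ct^2,Ct^2]$. The same argument with $X$ shows that $Z_1(y(v))$ has one too.

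Consider the set of $y$ with $\|y\|\le Ct$ that satisfy both eigenvalue conditions. Moving in the direction $(0,\overline E_1,0)$ shifts all eigenvalues of $Z_1$ equally, and $(0,0,\overline E_2)$ does the same for $Z_2$. So every plane parallel to these two directions meets the set in area $O(t^4)$. By Fubini's theorem the set has volume $O(t^{m+2})$, and so does its image under $\Phi$. This proves (iv). ∎

Since $\mathcal X^*\subseteq\mathcal X$, the two theorems give the table in Section 1.

**Corollary 5.1.** *Under Assumption 2.1, for small $t>0$,*
$$
\begin{array}{lll}
\text{type I:}&\omega^*(t)=\omega(t)=0,&\pi(t)=0;\\
\text{type II:}&\omega^*(t)\asymp\omega(t)\asymp t^2,&\pi(t)\asymp t^2;\\
\text{type III:}&\omega^*(t)\asymp\omega(t)\asymp t,&\pi(t)\asymp1.
\end{array}
$$

**Remark 5.1.** The type depends only on the values and first derivatives of the data at $\bar x$. Adding $r\|x-\bar x\|^2$ to $\varphi$, with $r>0$ as large as we like, changes none of these orders.

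**Remark 5.2.** Theorems 5.1(i) and 5.2(i) use Lemma 4.1 only with $s^0=0$, where positivity of $\mathcal H$ on $\mathcal C\setminus\{0\}$ suffices. They therefore hold with Assumption 2.1(c) replaced by the inequality in the sufficient condition of [11], namely $q>0$ on $\mathcal C(\bar x)\setminus\{0\}$. The other upper bounds do not. For example, append to a problem the independent program $\min\{x_1^2+x_2^2+4x_1x_2\mid x_1,x_2\ge0\}$. This preserves the type and the weaker condition. However, $(v_1/2,0)$ and $(0,v_2/2)$ are both local minimizers of the tilted program whenever $0<v_1/2<v_2<2v_1$.

## 6 Application to projection problems

Projection onto $\Omega$ is the slack update in the augmented Lagrangian method of Hou et al. [9], who proved that it is NP-hard in general. We describe it near the points that project to the origin, namely the pairs $(\overline F,\overline G)\in\mathbb S^n_-\times\mathbb S^n_+$.

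Take $\mathbb X=\mathbb S^n\times\mathbb S^n$, $\varphi(x)=\frac12\|x-(\overline F,\overline G)\|^2$ and $\bar x=0$, and let $\Upsilon$ be the identity. Assumption 2.1 holds with $\overline A=-\overline F$, $\overline B=\overline G$ and $q(d)=\|d\|^2$. We may use $\Psi(X,Y)=(X,-Y)$.

Let $(F,G)=(\overline F,\overline G)+v$. Since $\Omega$ is a cone, every $x\in\Pi_\Omega(F,G)$ satisfies $\|x\|^2=\langle(F,G),x\rangle\le\|v\|\|x\|$. Hence $\Pi_\Omega(F,G)=\mathcal X^*(v)$ for small $v$. In type II, the map $\hat x(v)$ is the projection of $(F,G)$ onto $\mathcal C(\bar x)$. Section 5 now gives the following result.

**Proposition 6.1.** *Let $\overline F\preceq0$ and $\overline G\succeq0$, and let $\overline E_1,\overline E_2$ be the projectors onto their kernels.*

*(i) If $\overline F$ or $\overline G$ is nonsingular, then $\Pi_\Omega$ is single-valued and Lipschitz near $(\overline F,\overline G)$.*

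*(ii) If both are singular and $\overline E_1\overline E_2=0$, then, as $v\to0$, every element of $\Pi_\Omega(F,G)$ equals*
$$
\big(\Pi_{\mathbb S^n_+}(\overline E_1F\overline E_1),\ \Pi_{\mathbb S^n_-}(\overline E_2G\overline E_2)\big)+O(\|v\|^2).
$$
*No single-valued map approximates all these elements with error $o(\|v\|^2)$.*

*(iii) If $\overline E_1\overline E_2\ne0$, no single-valued map approximates all elements of $\Pi_\Omega(F,G)$ with error $o(\|v\|)$.*

We end with a type II instance in which the whole solution set can be computed.

**Example 6.1.** Let $n=2p$, $0<t<\pi/2$ and $\eta:=\sin^2(t/2)$. Put
$$
U:=\begin{bmatrix}(\cos t)I_p\\(\sin t)I_p\end{bmatrix},\quad W:=\begin{bmatrix}0\\I_p\end{bmatrix},\quad F_t:=UU^{\mathsf T}-(1-\eta)I,\quad G_t:=(1-\eta)I-WW^{\mathsf T}.
$$
The curve $(F_t,G_t)$ is analytic, and at $t=0$ it passes through a point of type II. We claim that
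$$
\Pi_\Omega(F_t,G_t)=\big\{\big(\eta UEU^{\mathsf T},\,-\eta WE^\perp W^{\mathsf T}\big)\ \big|\ E\text{ a projector of order }p\big\}.\tag{16}
$$

Let $(X,Y)$ be a projection. Varying $X$ and $Y$ with their ranges fixed shows that they are the compressions of $F_t$ and $G_t$ to those ranges. So the squared distance is $\|F_t\|^2+\|G_t\|^2-\|X\|^2-\|Y\|^2$, and the eigenvalues of $X$ and $-Y$ are at most $\eta$. Also, unit vectors $u$ and $w$ in the two ranges satisfy $\|U^{\mathsf T}u\|>\cos(t/2)$ and $\|W^{\mathsf T}w\|>\cos(t/2)$. In particular, $U^{\mathsf T}$ and $W^{\mathsf T}$ are injective on the respective ranges.

Suppose that $\operatorname{rank}X+\operatorname{rank}Y>p$. Then $u,w$ can be chosen so that $U^{\mathsf T}u$ and $W^{\mathsf T}w$ are positive multiples of the same unit vector $e\in\mathbb R^p$. The angles from $u$ to $Ue$ and from $w$ to $We$ are less than $t/2$, while the angle between $Ue$ and $We$ is $\pi/2-t$. This contradicts $u\perp w$.

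Hence $\|X\|^2+\|Y\|^2\le p\eta^2$. The pairs in (16) lie in $\Omega$ and have squared distance $\|F_t\|^2+\|G_t\|^2-p\eta^2$, so they are projections and equality holds. Equality forces $X=\eta UEU^{\mathsf T}$ and $Y=-\eta WE'W^{\mathsf T}$ for projectors $E,E'$ whose ranks add up to $p$. Since $U^{\mathsf T}W=(\sin t)I_p$, the condition $XY=0$ gives $E'=E^\perp$. This proves (16).

Thus a perturbation of order $t$ splits a single projection into a set of diameter $\sqrt{2p}\,\sin^2(t/2)$. This set consists of $p+1$ Grassmannians, the largest of dimension $\lfloor p^2/4\rfloor$. By Proposition 6.1(ii), $\Pi_\Omega$ has a single-valued directional derivative at $(F_0,G_0)$. By (16), it has no single-valued second-order expansion along this curve, in contrast with the operator $\Pi_{\mathbb S^n_+}$ on which the analysis in [11] rests.

## Appendix

**Proof of Lemma 2.1.** For $Z$ near $\overline Z:=\theta(\bar x)+\zeta(\bar x)$, let $E_\alpha(Z),E_\beta(Z),E_\gamma(Z)$ be the spectral projectors for the eigenvalues near the positive, zero and negative eigenvalues of $\overline Z$. They are analytic in $Z$. Let $P(Z)$ be the orthogonal polar factor of $[E_\alpha(Z)P_\alpha\ \ E_\beta(Z)P_\beta\ \ E_\gamma(Z)P_\gamma]$. Then $P(Z)$ is analytic, $P(\overline Z)=P$, and $P(Z)^{\mathsf T}ZP(Z)$ is block diagonal.

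For $(X,Y)$ near $(\theta(\bar x),\zeta(\bar x))$ and $Z=X+Y$, put $\widehat X:=P(Z)^{\mathsf T}XP(Z)$ and $\widehat Y:=P(Z)^{\mathsf T}YP(Z)$. Define
$$
\Xi_1(X,Y):=\big(\widehat Y_{\alpha\alpha},\widehat X_{\alpha\beta},\widehat X_{\alpha\gamma},\widehat X_{\beta\gamma},\widehat X_{\gamma\gamma};\ \widehat X_{\beta\beta},-\widehat Y_{\beta\beta}\big).
$$
Membership in $\Omega$ means $X=\Pi_{\mathbb S^n_+}(Z)$, so it is locally equivalent to $\Xi_1(X,Y)\in\{0\}\times\Omega_k^+$.

At the reference point, the directions $(F,-F)$ leave $Z$ fixed and give arbitrary values to the first five components of $\Xi_1'$. Directions supported on the $\beta$ block leave $P(Z)$ fixed, and
$$
\Xi_1'\big(P_\beta FP_\beta^{\mathsf T},P_\beta GP_\beta^{\mathsf T}\big)=(0;F,-G).\tag{17}
$$
Hence $\Xi_1$ is a submersion.

Near $h(\bar x)$, the cone $K$ coincides with $h(\bar x)+\mathcal T_K(h(\bar x))$. Factoring out the lineality space represents it as the preimage of a pointed polyhedral cone $K_0$ under an affine surjection. Together with $\Xi_1$, this gives a submersion $\Xi$ with $\Xi(\Upsilon(\bar x))=0$ such that, locally,
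$$
K\times\Omega=\Xi^{-1}(\mathcal D_0),\qquad\mathcal D_0:=K_0\times\{0\}\times\Omega_k^+.
$$
Tangent cones, normal cones and second-order tangent sets pull back under $\Xi$ by [16, Exercise 6.7 and Proposition 13.13].

The cone $\mathcal D_0^*$ has nonempty interior, so $\operatorname{Sp}\mathcal N_{K\times\Omega}(\Upsilon(\bar x))$ is the range of $\Xi'^*$. Assumption 2.1(a) thus says that $\Xi\circ\Upsilon$ is a submersion at $\bar x$. Adjoining $j$ suitable affine coordinates that vanish at $\bar x$ completes it to a diffeomorphism $\Psi$, with $\mathcal P=\mathbb R^j\times K_0\times\{0\}$.

By Assumption 2.1(b), $(\xi,\Gamma)=-\Xi'^*\mu_0$ for some $\mu_0\in\mathcal D_0^*$, and then $\bar\mu=(0,\mu_0)$. Equation (17) identifies the last two components of $\bar\mu$ as $\overline A$ and $\overline B$. Since $\bar\mu\in\mathcal D^*$, we obtain the sign conditions and $\Psi'(\bar x)\mathcal C(\bar x)=\mathcal D\cap\bar\mu^\perp=\mathcal C$.

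Finally, let $d\in\mathcal C(\bar x)$, $y:=\Upsilon'(\bar x)d$ and $e:=\Xi'y$. Since $\mathcal D_0$ is a cone, $\mathcal T^2_{\mathcal D_0}(0;e)=\mathcal T_{\mathcal D_0}(e)$. Hence
$$
\mathcal T^2_{K\times\Omega}(\Upsilon(\bar x);y)=\{w\mid\Xi'w+\Xi''(y,y)\in\mathcal T_{\mathcal D_0}(e)\}.
$$
Because $\langle\mu_0,e\rangle=0$, the minimum of $\langle\mu_0,\cdot\rangle$ on $\mathcal T_{\mathcal D_0}(e)$ is zero. The support function in $q(d)$ therefore equals $\langle\mu_0,\Xi''(y,y)\rangle$. Applying the chain rule to $\varphi=f_0\circ\Psi$ gives
$$
q(d)=\varphi''(\bar x)(d,d)-\langle\bar\mu,\Psi''(\bar x)(d,d)\rangle=\langle\Psi'(\bar x)d,\mathcal H\Psi'(\bar x)d\rangle.\qquad∎
$$
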